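# Robust PCA from Leverage Scores Alone: Statistical Limits of the Local Coherence Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery of an $n\times n$ matrix of rank $r$ whose $(i,j)$ entry is hit, independently with probability $\rho_{ij}$, by an error of random sign and arbitrary size. Zhang, Zhou and Liang showed that convex programming succeeds when $1-\rho_{ij}\gtrsim\sqrt{\max\{\mu_{0ij},\mu_{1ij}\}r/n}\,\log n$, where $\mu_{0ij}$ and $\mu_{1ij}$ are the local standard and joint coherences. We determine how far this condition can be relaxed when running time is unrestricted.

A single estimator, given only the corrupted matrix, succeeds with high probability whenever $1-\rho_{ij}\ge44\sqrt{\mu_{0ij}r\log n/n}$ for all $i,j$. Joint coherence does not appear, and the order is optimal. If a rank bound $r$ and vanishing upper bounds $x_i,y_j$ on the row and column leverage scores are known, then Bhattacharyya information $(1+\epsilon)(x_i+y_j)\log(nr)$ per entry suffices. For growing rank, the constant $1$ is optimal for profiles concentrated on few columns, and within a factor of two for every profile that admits rank $r$. The proofs rest on a counting theorem for the matrices near a given one in leverage-weighted Hamming distance.

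Our estimators are not efficient. We construct instances with error rate $2/3$ that they solve, but that polynomials of degree $n^{c}$, for a small $c>0$, cannot distinguish from pure noise.

## 1 Introduction

In robust Principal Component Analysis (PCA) one observes
$$M=L+S, \tag{1}$$
where $L\in\mathbb R^{n\times n}$ has low rank and $S$ is a matrix of gross errors, and one asks for $L$ exactly. The standard method is Principal Component Pursuit (PCP) [1, 2], which minimizes $\|L\|_*+\lambda\|S\|_1$ subject to (1).

Zhang, Zhou and Liang [3] analyzed PCP when every entry has its own corruption probability $\rho_{ij}$. For $L$ of rank $r$ with compact SVD $U\Sigma V^*$, they introduced the local parameters
$$\mu_{0ij}=\frac{n}{2r}\left(\|U^*e_i\|^2+\|V^*e_j\|^2\right),\qquad \mu_{1ij}=\frac{n^2}{r}[UV^*]_{ij}^2. \tag{2}$$
For errors with random signs, they proved that PCP succeeds with high probability if
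$$1-\rho_{ij}\ \ge\ \max\left\{C_0\sqrt{\frac{\max\{\mu_{0ij},\mu_{1ij}\}\,r}{n}}\,\log n,\ \frac1{n^3}\right\}\quad\text{for all } i,j. \tag{3}$$
PCP is told neither the probabilities nor the coherences. Condition (3) can therefore be read as an error budget that the matrix assigns to its own entries.

We ask for the largest such budget that any estimator can tolerate. The main issue is $\mu_{1ij}$, which can be $r$ times larger than $\mu_{0ij}$. For positive semidefinite matrices it confines (3) to ranks $r\lesssim\sqrt n/\log n$. Chen [4] showed that polynomial-time algorithms need joint coherence, assuming that planted clique is hard. That result does not say whether the data determine $L$ once the $\mu_{1ij}$ term is dropped.

**Our Contribution.** We show that they do, and we locate the point at which they cease to.

- The term $\mu_{1ij}$ can be deleted from (3), and $\log n$ replaced by $\sqrt{\log n}$, for an inefficient estimator that uses no side information (Theorem 1). Analogous statements hold for fixed signs and for partial observation (Theorem 4).
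- With known, vanishing bounds on the leverage scores, we find the best constant that is valid for all coherence profiles (Theorems 2 and 3). For growing rank, the lower bound matches on concentrated profiles. On balanced profiles, including the uniform one, a factor of two in the information remains open.
- At error rate $2/3$, we construct matrices that meet our condition with polynomial slack and miss (3) by a factor $O(n^{2\epsilon}\log n)$, for any fixed $\epsilon\in(0,1/4)$. Polynomials of degree $n^{\epsilon/3}$ cannot detect them (Theorem 5).

The difficulty in the upper bounds is that the competitors of $L$ have no useful common scale. Rank-$r$ matrices have about $nr$ degrees of freedom, yet a competitor may differ from $L$ only on a short segment of one row. We show that the competitors within leverage-weighted Hamming distance $t$ of $L$ behave like a family with $t$ degrees of freedom. They produce at most $n^{9t}$ sign patterns, whatever their rank (Proposition 1).

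**Related Work.** The guarantees for PCP under dense random errors in [1, 5, 6, 7], like that of [3], assume joint coherence. The method of [8] needs only standard coherence $\mu_0$, but tolerates only a fraction $O(1/(\mu_0r))$ of errors per row and column. Approximate recovery under dense symmetric outliers, for matrices with bounded entries, is studied in [9].

Besides the planted clique reduction, Chen [4] proved that at error rate $1/3$ and for $\mu_0\ge2$, no algorithm succeeds in general once $\mu_0r\log n\ge12n$. Theorem 1 attains this order. We know of no earlier exact recovery guarantee that does so without joint coherence, even for uniform errors.

For completion without errors, sampling in proportion to leverage scores needs $O(nr\log^2n)$ entries [10]. The optimal uniform rate $O(\mu_0nr\log n)$ was obtained recently [11, 12].

The closest antecedent of our counting argument is due to Golovnev, Regev and Weinstein [13], who encode a sparse low-rank matrix by sparse row and column bases. Alon et al. [14] combined that encoding with polynomial pattern counting. Those papers count matrices near zero. We count near an arbitrary $L$, where even naming a basis is too expensive, and Theorem 2 needs the leading constant in the exponent. The result resembles the counting bounds for cuts [15] and codewords [16].

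We also use estimation by pairwise tests, in the tradition of Le Cam and Birgé [17], and a variant of Dudley's packing argument [18]. Our lower bound follows the familiar plan of hiding independent bits in single rows [4, 19].

## 2 Main Result

### 2.1 Problem Statement

For a matrix $X$ with compact SVD $U\Sigma V^*$, write
$$u_i(X)=\|U^*e_i\|^2,\qquad v_j(X)=\|V^*e_j\|^2,\qquad \ell_{ij}(X)=u_i(X)+v_j(X).$$
These leverage scores vanish for $X=0$. By (2), $\ell_{ij}(L)=2\mu_{0ij}r/n$.

We use the two error models of [3]. In both, entries are corrupted independently with probabilities $\rho_{ij}$.

- In the *random sign model* the errors have independent uniform signs, and we set $p_{ij}=1-\rho_{ij}$.
- In the *fixed sign model* the signs are prescribed and $\rho_{ij}\le1/2$, and we set $p_{ij}=1-2\rho_{ij}$.

We call $p_{ij}$ the *margin* of the entry. Its *information* is
$$\iota_{ij}=-\tfrac12\log(1-p_{ij}^2)\ \ge\ p_{ij}^2/2. \tag{4}$$
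This is the Bhattacharyya distance between random signs with means $p_{ij}$ and $-p_{ij}$.

Our upper bounds allow the error magnitudes to be chosen after all the randomness is seen. In the fixed sign model they allow this for the signs too. Theorem 3 needs only values fixed in advance. Logarithms are natural.

### 2.2 Main Theorems

**Theorem 1.** *For $n\ge2200$ there is an estimator, depending on $M$ alone, with the following property. In either error model, if*
$$p_{ij}\ \ge\ 44\sqrt{\frac{\mu_{0ij}\,r\log n}{n}}\qquad\text{for all } i,j, \tag{5}$$
*then it returns $L$ with probability at least $1-n^{-10}$.*

For the leading constant we pass to a minimax formulation. Given $1\le r\le n$, $\delta\le1$ and $x,y\in(0,\delta]^n$, define
$$\mathcal L(r,x,y)=\{X:\ \operatorname{rank}X\le r,\ \ u_i(X)\le x_i,\ \ v_j(X)\le y_j\ \text{ for all } i,j\}.$$

**Theorem 2.** *Let $\epsilon\in(0,1)$ and $n\ge n_0(\epsilon)$. In either error model, suppose that*
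$$\iota_{ij}\ \ge\ (1+\epsilon+7\sqrt\delta)\,(x_i+y_j)\log(nr)\qquad\text{for all } i,j. \tag{6}$$
*Then an estimator given $M,r,x,y,\delta,\epsilon$ recovers each $L\in\mathcal L(r,x,y)$ with probability at least $1-n^{-\epsilon/5}$.*

Since $\iota_{ij}\to\infty$ as $\rho_{ij}\to0$, Theorem 2 gives a positive error budget even to arbitrarily coherent matrices. The converse is local: corrupting one rectangle is enough.

**Theorem 3.** *Let $\epsilon\in(0,1)$, $n\ge n_0(\epsilon)$ and $\sum_ix_i\ge\max\{r,2\}$. Let $R$ be a set of at least $\epsilon n$ rows, and $B$ a set of columns with $\sum_{j\in B}y_j\ge\max\{1,\epsilon r\}$. In either error model, suppose that*
$$0<\iota_{ij}\ \le\ (1-\epsilon-2\sqrt\delta)\,y_j\log(nr)\qquad\text{for }(i,j)\in R\times B. \tag{7}$$
*Then for every estimator there are $L\in\mathcal L(r,x,y)$ and deterministic error magnitudes (and signs, in the fixed sign model) for which the success probability is at most $\exp(-n^{\epsilon/2})$. This holds even if the estimator knows $r,x,y$ and all $\rho_{ij}$, and every entry outside $R\times B$ is clean.*

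**Corollary 1.** *Let $n,r\to\infty$ and $\delta\to0$, with $\sum_ix_i\ge r$ and $\sum_jy_j\ge r$. Suppose that $\iota_{ij}=\gamma(x_i+y_j)\log(nr)$ for a constant $\gamma>0$. The minimax probability of exact recovery over $\mathcal L(r,x,y)$ tends to*

1. *one, if $\gamma>1$;*
2. *zero, if $\gamma<1/2$;*
3. *zero, if $\gamma<1$, $\sum_ix_i=O(r)$, and some set of $o(n)$ columns has total $y$-weight $\Omega(r)$.*

Case 3 includes the profile with $y_j=\mu r/n$ on $n/\mu$ columns and all other bounds equal to $r/n$, where $\mu\to\infty$ arbitrarily slowly and $\mu r=o(n)$.

To compare with (3), let $\bar\mu_{0ij}=n(x_i+y_j)/(2r)$ and assume also that $\delta\log n\to0$. Then $\iota_{ij}\sim p_{ij}^2/2$, and the boundary $\gamma=1$ becomes
$$p_{ij}=(2+o(1))\sqrt{\frac{\bar\mu_{0ij}\,r\log(nr)}{n}}.$$
No constant below $2$ works for all profiles, and no constant below $\sqrt2$ works for any profile in the corollary. In particular, (5) is optimal up to its constant.

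### 2.3 Implication on Graph Clustering

Let $L$ be the zero-one matrix of a partition into $r$ equal clusters. Then $\mu_{0ij}=1$ everywhere, while $\mu_{1ij}=r$ inside clusters and $\mu_{1ij}=0$ between them. Inside clusters, the guarantee of [3] asks for a margin of order $r\log n/\sqrt n$. The experiments there confirm that PCP is more fragile on those entries.

Theorem 1 asks for the same margin $44\sqrt{r\log n/n}$ on every block. At a constant margin it allows order $n/\log n$ clusters, compared with $\sqrt n/\log n$. This order was known for maximum likelihood over cluster matrices [20]. Theorem 1 reaches it without knowing that $L$ is a cluster matrix, and for every other matrix with the same leverage scores.

### 2.4 Recovery from errors and partial observation

Suppose now that entry $(i,j)$ is revealed with probability $\alpha_{ij}$, independently of the other entries and of the corruption pattern.

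**Theorem 4.** *Let $n\ge2200$, and let known numbers $\bar\alpha_{ij}\in(0,1]$ satisfy $\alpha_{ij}\le\bar\alpha_{ij}$. There is an estimator, depending only on these numbers and the revealed entries, that returns $L$ with probability at least $1-n^{-10}$ in either error model whenever*
$$\frac{\alpha_{ij}\,p_{ij}}{\sqrt{\bar\alpha_{ij}}}\ \ge\ 44\sqrt{\frac{\mu_{0ij}\,r\log n}{n}}\qquad\text{for all } i,j. \tag{8}$$

The choice $\bar\alpha=\alpha$ corresponds to [3, Theorem 3], and $\bar\alpha=1$ to [3, Remark 1]. In each case (8) removes $\mu_{1ij}$ and a factor $\sqrt{\log n}$, at the price of efficiency. Theorem 1 is the case $\alpha=\bar\alpha=1$.

### 2.5 The computational role of joint coherence

The planted clique instances of [4] can be solved in time $n^{O(\log n)}$. The next example suggests that removing $\mu_{1ij}$ can cost much more.

**Theorem 5.** *Fix $\epsilon\in(0,1/4)$. There are distributions $\mathbb Q$ and $\mathbb P$ over instances of the random sign model with all $\rho_{ij}=2/3$ such that:*

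1. *Under $\mathbb Q$, $L=0$.*
2. *Under $\mathbb P$, with probability $1-o(1)$, we have $L\ne0$, $\max\ell_{ij}(L)=O(n^{2\epsilon-1/2})$ and $\max\sqrt{\mu_{1ij}r/n}=O(n^{2\epsilon})$.*
3. *Let $f(M)$ be a finite sum of $\mathbb Q$-square-integrable functions, each depending on at most $n^{\epsilon/3}$ entries. Then*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le O(n^{-2\epsilon})\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

By part 2, Theorem 1 recovers these matrices. Part 3 covers all polynomials of degree at most $n^{\epsilon/3}$. Such bounds are commonly read as evidence that time $\exp(n^{\Omega(1)})$ is needed [21]. They are not running-time lower bounds, and the heuristic has exceptions [22].

## 3 Proofs of Theorems 1, 2 and 4

Each estimator returns a matrix that beats every other candidate in a weighted vote of the entries. We first state the counting results that make a union bound over the candidates possible.

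### 3.1 Key Properties

Let $D(X,Z)=\{(i,j):X_{ij}\ne Z_{ij}\}$, and define
$$d(L,Z)=\sum_{(i,j)\in D(L,Z)}\big(\ell_{ij}(L)+\ell_{ij}(Z)\big).$$
With $L$ fixed, the *pattern* of $Z$ is $\sigma^Z=\operatorname{sgn}(Z-L)\in\{-1,0,1\}^{n\times n}$. The *type* of $Z$ consists of its pattern and all its scores $u_i(Z),v_j(Z)$, rounded down to multiples of $n^{-3}$. We write $\tilde\ell_{ij}(Z)$ for the sum of the two rounded scores.

**Proposition 1.** *Let $n\ge2200$ and let $L$ be any $n\times n$ matrix. Every $Z\ne L$ has $d(L,Z)\ge1$. For every integer $t\ge1$, the matrices $Z$ with $d(L,Z)\le t$ have at most $n^{9t}$ types.*

The exponent improves when nearly equal patterns are merged. For a set $D$ of positions, let $\tau(D)=\sum_{(i,j)\in D}(x_i+y_j)$. For two patterns, let $\Delta(\sigma,\sigma')$ be the set of positions where they differ.

**Proposition 2.** *Let $\zeta,\kappa\in(0,1)$, $n\ge n_0(\zeta,\kappa)$, $t\ge1/2$ and $L\in\mathcal L(r,x,y)$. Suppose that $\mathcal Z\subseteq\mathcal L(r,x,y)$ satisfies $\tau(D(L,Z))\le t$ for all $Z\in\mathcal Z$, and $\tau(\Delta(\sigma^Z,\sigma^{Z'}))>\kappa t$ for all distinct $Z,Z'\in\mathcal Z$. Then*
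$$|\mathcal Z|\le(nr)^{(1+7\sqrt\delta+\zeta)t}.$$

Both propositions are proved in Appendix C.

### 3.2 Tournament Condition

The vote of a revealed entry between candidates $X$ and $Z$ is
$$\xi_{ij}(X,Z)=\operatorname{sgn}\big(|M_{ij}-Z_{ij}|-|M_{ij}-X_{ij}|\big).$$
An unrevealed entry votes $0$. From the votes we build a statistic satisfying $T(X,Z)=-T(Z,X)$. The estimator returns the candidate $X$ with $T(X,Z)>0$ for all other candidates $Z$, and returns $0$ if there is none.

Antisymmetry allows at most one such $X$. It therefore suffices to show that $L$ is a candidate and that
$$T(L,Z)>0\quad\text{for every candidate } Z\ne L. \tag{9}$$
The estimators below are semialgebraic functions of the data, and so are measurable.

We next remove the error magnitudes from the analysis. For $s=\pm1$, define $\eta_{ij}(s)$ as follows.

- It is $0$ if the entry is unrevealed.
- It is $-1$ if the entry is revealed and $\operatorname{sgn}S_{ij}=s$ (random sign model) or $S_{ij}\ne0$ (fixed sign model).
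- It is $+1$ otherwise.

The pairs $(\eta_{ij}(1),\eta_{ij}(-1))$ are independent across entries. A revealed entry that is clean, or is pushed away from $Z_{ij}$, votes for $L$. Hence, for all $Z$ and all $(i,j)\in D(L,Z)$,
$$\xi_{ij}(L,Z)\ge\eta_{ij}(\sigma^Z_{ij}),\qquad \mathbb E\eta_{ij}(s)=\alpha_{ij}p_{ij},\qquad \mathbb E\eta_{ij}(s)^2=\alpha_{ij}. \tag{10}$$

### 3.3 Tournament Construction: Theorems 1 and 4

Each matrix $X$ supplies its own weights
$$w^X_{ij}=\sqrt{960\,\tilde\ell_{ij}(X)\log n/\bar\alpha_{ij}}.$$
The candidates are the matrices whose weights are all at most one. Since $44^2\ge1920$, condition (8) gives
$$\bar\alpha_{ij}w_{ij}^L\le\alpha_{ij}p_{ij}\le\bar\alpha_{ij}, \tag{11}$$
so $L$ is a candidate. Define
$$T(X,Z)=\sum_{(i,j)\in D(X,Z)}(w_{ij}^X+w_{ij}^Z)\left(\xi_{ij}(X,Z)-\frac{\bar\alpha_{ij}}2(w_{ij}^X-w_{ij}^Z)\right).$$
The centering term makes a candidate with larger leverage scores win by a larger margin.

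Let $G_Z$ be obtained from $T(L,Z)$ by replacing each vote with $\eta_{ij}(\sigma^Z_{ij})$. Then $T(L,Z)\ge G_Z$, and the random variable $G_Z$ depends on $Z$ only through its type.

Consider one summand $Y$ of $G_Z$. Drop the indices and put $b=w^L+w^Z\le2$. We use (10), (11) and the inequality $e^z\le1+z+z^2$ for $|z|\le1$ to get
$$\mathbb Ee^{-Y/4}\le\exp\left(-\frac{\bar\alpha bw^L}4+\frac{\bar\alpha b^2}{16}+\frac{\bar\alpha b(w^L-w^Z)}8\right)=\exp\left(-\frac{\bar\alpha b^2}{16}\right).$$
Now $\bar\alpha b^2\ge960(\tilde\ell(L)+\tilde\ell(Z))\log n$, and rounding reduces $d(L,Z)$ by at most $4/n$. Let $t=\lceil d(L,Z)\rceil$. By Proposition 1, $t\le2d(L,Z)$. Therefore
$$\Pr(G_Z\le0)\le n^{-60(d(L,Z)-4/n)}\le n^{-20t}.$$
Choose one candidate $Z\neq L$ of each type that occurs, and group them by $t$. By Proposition 1, (9) fails with probability at most $\sum_{t\ge1}n^{9t-20t}\le n^{-10}$. ∎

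### 3.4 Tournament Construction: Theorem 2

Put $N=nr$, $\beta=1+7\sqrt\delta$ and $\gamma=\beta+\epsilon\le9$. Define $w_{ij}>0$ by
$$\log\cosh w_{ij}=\gamma(x_i+y_j)\log N.$$
The candidates are the members of $\mathcal L(r,x,y)$, and
$$T(X,Z)=\sum_{(i,j)\in D(X,Z)}w_{ij}\,\xi_{ij}(X,Z).$$

Condition (6) says that $p_{ij}\ge\tanh w_{ij}$. By changing some values $+1$ to $-1$ with independent coins, we obtain signs $\bar\eta_{ij}(s)\le\eta_{ij}(s)$ with mean exactly $\tanh w_{ij}$. For a pattern $\sigma$, let
$$G(\sigma)=\sum_{\sigma_{ij}\ne0}w_{ij}\bar\eta_{ij}(\sigma_{ij}).$$
By (10), $T(L,Z)\ge G(\sigma^Z)$.

For one summand, $\mathbb Ee^{\lambda w\bar\eta}=\cosh((1+\lambda)w)/\cosh w$. Also $\log\cosh(aw)\le a^2\log\cosh w$ for $a\ge1$, as one sees by differentiating in $w$. Writing $\tau(\sigma)$ for the $\tau$-weight of the support of $\sigma$, we get
$$\mathbb Ee^{-G(\sigma)}=N^{-\gamma\tau(\sigma)},\qquad \mathbb Ee^{\pm\lambda G(\sigma)}\le N^{9(1+\lambda)^2\tau(\sigma)}\quad(\lambda\ge0). \tag{12}$$

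Set
$$\zeta=\epsilon/24,\qquad\lambda=75/\zeta,\qquad\kappa=1/\big(9(1+\lambda)^2\big).$$
Since $d(L,Z)\le2\tau(\sigma^Z)$, every candidate $Z\ne L$ has $1/2\le\tau(\sigma^Z)\le2n^2$. Their patterns thus fall into $O_\epsilon(\log n)$ shells of the form $(1-\zeta)t<\tau(\sigma)\le t$, with $t\ge1/2$.

Fix a shell. It contains at most $n^{9\lceil2t\rceil}\le n^{36t}$ patterns, by Proposition 1. Let $\mathcal N$ be a maximal subset in which any two patterns differ on weight more than $\kappa t$. Proposition 2 gives $|\mathcal N|\le N^{(\beta+\zeta)t}$.

*The net.* By the first part of (12), the probability that $G(\sigma')\le2\zeta t\log N$ for some $\sigma'\in\mathcal N$ is at most
$$N^{(\beta+3\zeta-\gamma(1-\zeta))t}\le N^{(12\zeta-\epsilon)t}\le n^{-\epsilon/4}.$$

*The remainders.* Consider an ordered pair $\sigma,\sigma'$ in the shell whose difference set $\Delta$ has $\tau(\Delta)\le\kappa t$. Let $\sigma|_\Delta$ equal $\sigma$ on $\Delta$ and zero elsewhere. The second part of (12) gives
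$$\Pr\big(|G(\sigma|_\Delta)|>\zeta t\log N\big)\le2N^{-74t}.$$
There are at most $n^{72t}$ pairs, so the union of these events has probability at most $2/n$.

Suppose that none of these events occurs. Each $\sigma$ in the shell has some $\sigma'\in\mathcal N$ with $\tau(\Delta(\sigma,\sigma'))\le\kappa t$, and then
$$G(\sigma)=G(\sigma')-G(\sigma'|_\Delta)+G(\sigma|_\Delta)>0.$$
Summing over the shells, (9) fails with probability $O_\epsilon(n^{-\epsilon/4}\log n)$. This is at most $n^{-\epsilon/5}$ for large $n$. ∎

## 4 Conclusion

Without a limit on running time, the error budget that can be guaranteed for an entry is governed by its row and column leverage scores. The square-root dependence on $\mu_{0ij}$ in [3] is unavoidable, the correct logarithmic factor is $\sqrt{\log n}$, and $\mu_{1ij}$ can be omitted.

Three questions remain open. The first is whether $x_i+y_j$ in (6) can be replaced by $\max\{x_i,y_j\}$, which would close the factor of two for the uniform profile. The second is whether the constant of Theorem 2 can be reached without known leverage bounds. The third is whether an example like that of Theorem 5 exists at small constant error rates.

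# Supplementary Materials

## A Proofs of Theorem 3 and Corollary 1

### A.1 The family of matrices

Write $y(B)=\sum_{j\in B}y_j$ and $N=nr$, and set
$$k=\max\big\{1,\ \lfloor\min\{r,y(B)\}/2\rfloor\big\}.$$
Then $\epsilon r/4\le k\le r$ and $k<\sum_ix_i$.

Choose disjoint sets $B_1,\dots,B_k\subseteq B$ greedily, so that $1\le y(B_h)\le1+\delta$. Define $V\in\mathbb R^{n\times k}$ by $V_{jh}=\sqrt{y_j/y(B_h)}$ for $j\in B_h$, and $V_{jh}=0$ otherwise. Its columns are orthonormal, and its $j$th row has squared norm at most $y_j$.

By the Schur–Horn theorem [23], every vector in $[0,1]^n$ with sum $k$ is the diagonal of an orthogonal projection of rank $k$. So there is $U\in\mathbb R^{n\times k}$ with orthonormal columns whose $i$th row has squared norm $kx_i/\sum_{i'}x_{i'}<x_i$.

Let $\omega\in\mathbb R^{n\times k}$ have independent uniform signs in the rows of $R$, and zeros elsewhere. Put
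$$L^\omega=(U+\theta\omega)V^*.$$
The row inequalities are strict, so by continuity all the $L^\omega$ lie in $\mathcal L(r,x,y)$ for small $\theta>0$. They are distinct, and recovering $L^\omega$ means recovering all $|R|k$ signs.

### A.2 The errors

Outside the segments $\{i\}\times B_h$ with $i\in R$, let the errors have magnitude one, with positive sign in the fixed sign model. Those entries carry no information about $\omega$. For $i\in R$ and $j\in B_h$, write $p=p_{ij}\in(0,1)$ and
$$z_{ij}=\frac{M_{ij}-[UV^*]_{ij}}{\theta V_{jh}}.$$

In the fixed sign model, let the error value be $-2\theta V_{jh}\omega_{ih}$. Then $z_{ij}=\omega_{ih}$ with probability $(1+p)/2$, and $z_{ij}=-\omega_{ih}$ otherwise.

In the random sign model, let $S_{ij}=2\theta V_{jh}g_{ij}$, where the $g_{ij}$ are independent and
$$\Pr(g_{ij}=m)=p\,q^{|m|}\quad(m\in\mathbb Z),\qquad q=\frac{1-p}{1+p}.$$
This is the random sign model with independent geometric magnitudes. Given $\omega_{ih}$, the variable $z_{ij}$ equals the odd integer $z$ with probability $pq^{|z-\omega_{ih}|/2}$. The likelihood ratio between the two values of $\omega_{ih}$ is $q^{-\operatorname{sgn}z}$.

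In both models, then, $\operatorname{sgn}z_{ij}$ is sufficient for $\omega_{ih}$ and equals it with probability $(1+p)/2$.

### A.3 The error probability

Fix $(i,h)$ and define $w_j$ by $\tanh w_j=p_{ij}$ for $j\in B_h$, so that $\log\cosh w_j=\iota_{ij}$. The best test for $\omega_{ih}$ has error probability
$$e_{ih}=\frac12\sum_{s\in\{\pm1\}^{B_h}}\frac{\exp(-|\sum_jw_js_j|)}{\prod_j2\cosh w_j}\ \ge\ \frac12\exp\Big(-\sum_{j\in B_h}\iota_{ij}-\|w\|_2\Big),$$
by Jensen's inequality.

By (7), $\sum_{j\in B_h}\iota_{ij}\le(1-\epsilon-\sqrt\delta)\log N$, and each term is at most $\delta\log N$. By (4),
$$w_j=\iota_{ij}+\log(1+p_{ij})\le\iota_{ij}+\sqrt{2\iota_{ij}}.$$
Hence $\|w\|_2\le\sqrt\delta\log N+\sqrt{2\log N}$, and
$$e_{ih}\ge\tfrac12N^{\epsilon-1}e^{-\sqrt{2\log N}}.$$

There are $|R|k\ge\epsilon^2N/4$ independent testing problems. The average success probability of any estimator is therefore at most
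$$\prod_{i,h}(1-e_{ih})\le\exp\left(-\frac{\epsilon^2}8N^\epsilon e^{-\sqrt{2\log N}}\right)\le\exp(-n^{\epsilon/2})$$
for large $n$. Some fixed choice of $\omega$ and of the magnitudes does no better than this average. ∎

### A.4 Proof of Corollary 1

Case 1 follows from Theorem 2. For the other cases, let $\bar x,\bar y$ be the averages of $x,y$, and let $c>0$ be a small constant.

In case 2, transpose if necessary so that $\bar x\le\bar y$. Take
$$R=\{i:x_i\le(1+c)\bar y\},\qquad B=\{j:y_j\ge(1-c)\bar y\}.$$
Then $|R|\ge cn/2$ and $y(B)\ge cn\bar y\ge cr$. On $R\times B$ we have $x_i+y_j\le2y_j/(1-c)$.

In case 3, take $R=\{i:x_i\le2\bar x\}$, which has at least $n/2$ elements. Obtain $B$ from the given set of $o(n)$ columns by discarding those with $y_j<2\bar x/c$. The discarded weight is $o(r)$, so $y(B)=\Omega(r)$. On $R\times B$ we have $x_i+y_j\le(1+c)y_j$.

In both cases, Theorem 3 applies for large $n$ once $c$ and then $\epsilon$ are chosen small enough. ∎

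## B Proof of Theorem 5

**Construction.** Let $k=\lceil n^\epsilon\rceil$ and $K=n^{1/2-\epsilon}$, so that $k=o(K)$. Under both distributions $M_{ij}=c_{ij}W_{ij}$, where the $c_{ij}$ are uniform on $\{0,1,2\}$ and independent of each other and of everything else. Under $\mathbb Q$, we take $L=0$ and let $W$ have independent standard Gaussian entries.

Under $\mathbb P$, put each row in a set $A_0$, and each column in a set $B_0$, independently with probability $K/n$. Draw independent standard Gaussian vectors $g_i\in\mathbb R^k$. Independently draw uniform vectors $h_j\in\{\pm1\}^k$, conditioned on
$$|\langle h_j,h_{j'}\rangle|\le3\sqrt{k\log n}\qquad\text{for all } j\ne j'. \tag{13}$$
By Hoeffding's inequality, (13) has probability $1-o(1)$. On $A_0\times B_0$, set $W_{ij}=L_{ij}=\langle g_i,h_j\rangle/\sqrt k$. Elsewhere set $L_{ij}=0$ and let the $W_{ij}$ be independent standard Gaussians.

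The error is $(c_{ij}-1)L_{ij}$ on the block and $c_{ij}W_{ij}$ off it. Each error vanishes with probability $1/3$ and otherwise has an independent uniform sign, as required.

**Coherence.** An $m\times k$ matrix with independent Gaussian or sign entries has least singular value at least $\sqrt m-C\sqrt k-s$ with probability at least $1-2e^{-cs^2}$ [24, Theorem 5.39]. So with probability $1-o(1)$, the factors $(g_i)_{i\in A_0}$ and $(h_j)_{j\in B_0}$ both have squared least singular value at least $K/4$ and squared row norms at most $2k$.

On this event $L$ has rank $k$ and all its leverage scores are at most $8k/K$. By Cauchy–Schwarz,
$$\sqrt{\mu_{1ij}r/n}\le\sqrt{n\,u_i(L)v_j(L)}=O(n^{2\epsilon}).$$

**Low-degree functions.** Averaging $f$ over the $c_{ij}$ preserves both means and does not increase its variance under $\mathbb Q$. We may therefore treat $f$ as a function of $W$.

Take its Hoeffding decomposition under $\mathbb Q$. Each nonconstant component belongs to a set of at most $n^{\epsilon/3}$ entries, and has mean zero in each of those entries separately. Let $f_{A,B}$ be the sum of the components whose entries occupy exactly the rows $A$ and the columns $B$. Then
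$$\operatorname{Var}_{\mathbb Q}f=\sum_{A,B\ne\emptyset}\|f_{A,B}\|_{L^2(\mathbb Q)}^2,$$
and only sets of size at most $n^{\epsilon/3}$ occur.

Under $\mathbb P$, condition on $A_0$, $B_0$ and the $h_j$. If $A\not\subseteq A_0$ or $B\not\subseteq B_0$, then every component of $f_{A,B}$ involves an independent Gaussian entry off the block. Its conditional mean is then zero.

Otherwise the rows of $W_{A,B}$ are independent with law $N(0,\mathrm{Id}+\Gamma)$. By (13), $\|\Gamma\|_F^2\le9n^{2\epsilon/3}\log n/k\le1/2$ for large $n$. The likelihood ratio of this submatrix with respect to $\mathbb Q$ has second moment
$$\det(\mathrm{Id}-\Gamma^2)^{-|A|/2}\le(1-\|\Gamma\|_F^2)^{-|A|/2}\le2^{|A|}.$$
Consequently,
$$|\mathbb E_{\mathbb P}f_{A,B}|\le(K/n)^{|A|+|B|}\,2^{|A|/2}\,\|f_{A,B}\|_{L^2(\mathbb Q)}.$$
Summing over $A,B$ and applying Cauchy–Schwarz gives
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le(e^{2K^2/n}-1)(e^{K^2/n}-1)\operatorname{Var}_{\mathbb Q}f=O(n^{-4\epsilon})\operatorname{Var}_{\mathbb Q}f.\qquad∎$$

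## C Proofs of Key Properties

### C.1 Crosses and descriptions

A *cross* of $X$ is a pair $(I,J)$ in which the rows indexed by $I$ form a basis of the row space, and the columns indexed by $J$ form a basis of the column space. In terms of the compact SVD, this says that the row submatrices $U_I$ and $V_J$ are square and invertible. Hence $X_{I,J}=U_I\Sigma V_J^*$ is invertible, and
$$X=X_{:,J}\,X_{I,J}^{-1}\,X_{I,:}. \tag{14}$$
The zero matrix has the empty cross.

The first lemma is a standard fact about determinantal measures [25].

**Lemma 1.** *Every matrix $X$ has a random cross $(I,J)$ in which $I$ and $J$ are independent, $\Pr(i\in I)=u_i(X)$ and $\Pr(j\in J)=v_j(X)$.*

*Proof.* Give each set $I$ of size $\operatorname{rank}X$ the probability $\det(U_I)^2$. By Cauchy–Binet these numbers sum to one, and
$$\Pr(i\notin I)=\det(\mathrm{Id}-U^*e_ie_i^*U)=1-u_i(X).$$
Draw $J$ independently in the same way. ∎

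Fix $L$. A *description* of $Z$ is a triple $(I,J,F)$, where $(I,J)$ is a cross of $Z$ and $F$ is the set of positions of $D(L,Z)$ that lie in a row of $I$ or a column of $J$. By (14), a description determines $Z$ up to $|F|$ real parameters.

We use Warren's theorem in the form that allows zeros [26, 27]: $m\ge f\ge1$ real polynomials of degree at most $k$ in $f$ variables take at most $(8ekm/f)^f$ sign vectors in $\{-1,0,1\}^m$.

**Lemma 2.** *Fix a triple $(I,J,F)$ with $|F|=f$. Fix $m\ge\max\{f,1\}$ functions of $Z$, each of the form $\langle\Phi,Z-L\rangle$, $u_i(Z)-c$ or $v_j(Z)-c$. On the matrices with description $(I,J,F)$, these functions take at most $(90m)^f$ sign vectors.*

*Proof.* If $f=0$, there is at most one such matrix. Otherwise regard the entries on $F$ as variables, and put $A=Z_{:,J}$, $B=Z_{I,:}$ and $Q=Z_{I,J}$. A variable occupies at most one position in each of these matrices, so all their minors have degree at most $f$.

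By (14), $\langle\Phi,Z-L\rangle$ has the same sign as
$$\det Q\cdot\big\langle\Phi,\ A\operatorname{adj}(Q)B-(\det Q)L\big\rangle,$$
a polynomial of degree at most $2f+2$.

Let $A_{-i}$ be $A$ with row $i$ deleted. Then $u_i(Z)-c$ has the same sign as
$$(1-c)\det(A^*A)-\det(A_{-i}^*A_{-i}),$$
which has degree at most $2f$ by Cauchy–Binet. Column scores are treated in the same way.

All degrees are at most $4f$, so Warren's bound is at most $(32em)^f\le(90m)^f$. ∎

### C.2 Proof of Proposition 1

Let $D=D(L,Z)$, and put
$$c(I,J)=\sum_{(i,j)\in D}(\mathbf 1_{i\in I}+\mathbf 1_{j\in J}).$$
By Lemma 1, $Z$ has a cross $(I',J')$ with $c(I',J')\le\sum_D\ell_{ij}(Z)$. Let $(I,J)$ be the random cross of $L$. The integer $s=c(I,J)+c(I',J')$ then satisfies $\mathbb Es\le d(L,Z)$.

We claim that $Z$ has a description $(I'',J'',F)$ with
$$|F|\le s,\qquad|I''\triangle I|+|J''\triangle J|\le2s. \tag{15}$$
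Suppose that $a$ rows of $I$ and $a'$ rows of $I'$ meet $D$. The other rows of $I'$ are linearly independent rows of $L$, so $|I'|\le|I|+a'$. The other rows of $I$ are linearly independent rows of $Z$. Extend them to a row basis $I''$ of $Z$ using rows of $I'$. This adds at most $a+a'$ rows, so $I''\subseteq I\cup I'$ and $|I''\triangle I|\le2a+a'$. Doing the same for columns proves (15).

If $d(L,Z)<1$, then $s=0$ for some $(I,J)$. By (15), $Z$ and $L$ share that cross and agree on it. By (14), $Z=L$.

Now take one representative of each type among the matrices with $d(L,Z)\le t$. For each of them, Markov's inequality gives $\Pr(s\le t)\ge1/(t+1)\ge2^{-t}$. The law of $(I,J)$ does not depend on $Z$. Hence one fixed cross of $L$ gives $s\le t$ for at least a $2^{-t}$ fraction of the representatives.

For that cross, (15) leaves at most $(2n+1)^{2t}(n^2+1)^t$ descriptions. A type is determined by the signs of $n^2+2n\cdot n^3\le3n^4$ functions of the kind in Lemma 2. The number of types is therefore at most
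$$\big(2(2n+1)^2(n^2+1)\cdot270n^4\big)^t\le n^{9t}\qquad\text{for } n\ge2200.\qquad∎$$

### C.3 A more economical description

The preceding argument pays for a cross of $L$ and also for a cross of $Z$. To get the constant one, we use the basis of $L$ for lightly changed rows and a basis of $Z$ for heavily changed rows.

**Lemma 3.** *Let $L,Z\in\mathcal L(r,x,y)$, and let $(I,J)$ be the random cross of $L$. Then $Z$ has a description $(I'',J'',F)$, depending on $(I,J)$, such that*
$$\mathbb E\big[\,|F|+|I''\triangle I|+|J''\triangle J|\,\big]\le(1+7\sqrt\delta)\,\tau(D(L,Z)).$$

*Proof.* Write $D=D(L,Z)$, $\tau=\tau(D)$ and $\Lambda=\delta^{-1/2}$. Put
$$\pi=\sum_{(i,j)\in D}x_iy_j\le\delta\tau/2.$$
For the random cross of either matrix, the intersection of its rows and columns contains at most $\pi$ positions of $D$ in expectation. In particular, $Z$ has an invertible submatrix of order $\operatorname{rank}Z$ that differs from the corresponding submatrix of $L$ in at most $\pi$ entries. Thus
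$$\operatorname{rank}Z\le\operatorname{rank}L+\pi. \tag{16}$$

Let $m_i$ be the number of positions of $D$ in row $i$, and let $\tau_1=\sum_ix_im_i$. By Lemma 1, $Z$ has a row basis $I'$ with
$$\sum_{i\in I'}(m_i-\Lambda)_+\le\sum_ix_i(m_i-\Lambda)_+.$$
Let $k=|D\cap(I\times J)|$ and $b=|\{i\in I:m_i>\Lambda\}|$. Then $\mathbb Ek\le\pi$ and $\mathbb Eb\le\tau_1/\Lambda$.

Delete from $I$ the rows that have $m_i>\Lambda$ or that meet $D\cap(I\times J)$, and call the remainder $I_0$. The matrix $Z_{I_0,J}=L_{I_0,J}$ has full row rank. So $I_0$ extends to a row basis $I''$ of $Z$ using rows of $I'$.

At most $k+b$ rows were deleted, and by (16) at most $k+b+\pi$ are added. Hence
$$\mathbb E|I''\triangle I|\le3\pi+2\tau_1/\Lambda.$$
Each added row has $m_i\le\Lambda+(m_i-\Lambda)_+$, so
$$\begin{aligned}\sum_{i\in I''}m_i&\le\sum_{i\in I_0}m_i+\Lambda(k+b+\pi)+\sum_{i\in I'}(m_i-\Lambda)_+\\&\le\sum_{i\in I}\min\{m_i,\Lambda\}+\Lambda(k+\pi)+\sum_ix_i(m_i-\Lambda)_+.\end{aligned}$$
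The expectation of the last line is at most $\tau_1+2\Lambda\pi$.

Construct $J''$ in the same way, with $\tau-\tau_1$ in place of $\tau_1$. Adding the four estimates bounds the expectation in the lemma by
$$\tau+4\Lambda\pi+6\pi+2\tau/\Lambda\le(1+4\sqrt\delta+3\delta)\tau\le(1+7\sqrt\delta)\tau.\qquad∎$$

### C.4 Proof of Proposition 2

Put $N=nr$ and $\beta=1+7\sqrt\delta\le8$. The members of $\mathcal Z$ have distinct patterns and satisfy $d(L,Z)\le2t$. Proposition 1 gives the preliminary bound $|\mathcal Z|\le n^{36t}$.

*Step 1: a few linear tests separate $\mathcal Z$.* Let $\Phi$ have independent Poisson entries with means $(x_i+y_j)/t$. Take distinct $Z,Z'\in\mathcal Z$. The set $D(L,Z)\cup D(L,Z')$ has weight at most $2t$. It contains $\Delta(\sigma^Z,\sigma^{Z'})$, which has weight more than $\kappa t$.

So with probability at least $\kappa e^{-2}\ge\kappa/8$, the entries of $\Phi$ on this union sum to one, and the nonzero entry lies in $\Delta(\sigma^Z,\sigma^{Z'})$. In that event,
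$$\operatorname{sgn}\langle\Phi,Z-L\rangle\ne\operatorname{sgn}\langle\Phi,Z'-L\rangle.$$
Take $m=\lceil600t\log n/\kappa\rceil$ independent copies of $\Phi$. The probability that they leave some pair unseparated is at most $n^{72t}e^{-m\kappa/8}<1$. Fix $m$ tests that separate all pairs.

*Step 2: one cross serves many matrices.* Let $s=(\beta+\zeta/2)t\le9t$. By Lemma 3 and Markov's inequality, each $Z\in\mathcal Z$ has, with probability at least $\zeta/17$, a description satisfying
$$f+g\le s,\qquad\text{where } f=|F|,\quad g=|I''\triangle I|+|J''\triangle J|.$$
Fix a cross $(I,J)$ of $L$ for which this holds for at least a $\zeta/17$ fraction of $\mathcal Z$.

*Step 3: counting.* Given $f$ and $g$, there are at most $(2n)^g$ choices of $(I'',J'')$. These rows and columns contain at most $2N$ positions, so there are at most $(2N)^f/f!$ choices of $F$. Since $f\le s\le m$, Step 1 and Lemma 2 show that each description accounts for at most $(90m)^f$ members of $\mathcal Z$.

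Put $h=180m/t=O(\log n/\kappa)$. The product of these three bounds is
$$(2n)^g\,(hN)^f\,\frac{t^f}{f!}\le e^t(hN)^{f+g}.$$
Summing over $f$ and $g$ gives
$$|\mathcal Z|\le\frac{17}\zeta\,(s+1)^2\,e^t\,h^s\cdot N^s.$$
Since $t\ge1/2$ and $s\le9t$, the factor in front of $N^s$ is at most $(C_{\zeta,\kappa}\log n)^{9t}$. For $n\ge n_0(\zeta,\kappa)$ this is at most $N^{\zeta t/2}$. Hence $|\mathcal Z|\le N^{(\beta+\zeta)t}$. ∎
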